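\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\ctw}{\operatorname{ctw}}
\newcommand{\uw}{\operatorname{uw}}
\newcommand{\Prov}{\operatorname{Prov}}
\newcommand{\PQE}{\operatorname{PQE}}
\newcommand{\calI}{\mathcal{I}}

\title{Provenance Circuits\\for Instances with Treelike Unfoldings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On instances of bounded treewidth, the provenance of a union of conjunctive
queries (UCQ) has a circuit of bounded treewidth, so its probability is easy to
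compute. The same holds if the instance can be \emph{unfolded} to bounded
treewidth, by splitting elements without changing the provenance. We prove the
converse, for every fixed UCQ and every instance, each fact being a variable of
the provenance. From the instance alone, one can compute in polynomial time an
unfolding whose treewidth is polynomial in the least treewidth~$k$ of any
provenance circuit. The query probability can thus be computed in time
$2^{\mathrm{poly}(k)}$ times a polynomial, with no circuit given. For
self-join-free conjunctive queries of any arity, we prove a matching hardness
result. If a family has efficiently constructible instances on which all such
unfoldings have large treewidth, then probability evaluation is \#P-hard, under
randomized reductions, once every element is replaced by a constant number of
clones. This gives a dichotomy on the query and the instances jointly. We show
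that it is false without clones.
\end{abstract}

\section{Introduction}

Amarilli, Bourhis, and Senellart~\cite{ABS15} showed that a fixed monadic
second-order query has, on instances of bounded treewidth, a provenance circuit
of bounded treewidth. Its probability can then be computed efficiently when
facts are uncertain. Probability evaluation can also be made tractable by
restricting the query instead of the instance: Dalvi and
Suciu~\cite{DS07,DS12} determined which unions of conjunctive queries (UCQs)
are tractable on all instances.

However, what must be evaluated is a given query on given data. The query may
be hard in general and the data far from a tree, while the pair is easy because
the query ignores most connections in the data. The \emph{unfoldings}
of~\cite{ABS16} express this: one splits elements into several copies, as long
as the provenance is unchanged. If some unfolding is treelike, the construction
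of~\cite{ABS15} applies to it. This sufficient condition raises three
questions. Does it account for all treelike provenance? Can a good unfolding be
found efficiently? Is evaluation hard when there is none?

Our first contribution answers the first two questions positively for all UCQs
and all instances. We define the \emph{unfolding width} of a query and an
instance in Section~\ref{sec:unf}. In Section~\ref{sec:complete} we give a
greedy polynomial-time procedure whose output has treewidth polynomial in that
of the best provenance circuit. That circuit may use negation, and need not
resemble the instance in any way. Hence unfolding width and circuit treewidth
are polynomially equivalent, and the method of~\cite{ABS15} becomes complete
for UCQs after one preprocessing step. Here every fact is a variable of the
provenance: we do not exploit facts that are known to be certain.

Our second contribution (Section~\ref{sec:graphs}) addresses the third
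question, for self-join-free conjunctive queries of any arity. We replace each
element by a number of \emph{clones} that depends only on the query, which
increases treewidth and unfolding width by at most a constant factor. We show
that, if the unfolding width is large, the provenance then encodes a
subdivision of any sufficiently small graph of maximum degree three.

Section~\ref{sec:app} draws the consequences for probability evaluation. For
UCQs, we obtain one algorithm whose running time is governed by the best
provenance circuit of each input. For self-join-free conjunctive queries, we
obtain a joint dichotomy: evaluation on the clones of a family is in polynomial
time if the unfolding width is bounded, and \#P-hard under randomized
reductions if it is constructibly unbounded. Last, we show that clones cannot
be omitted from this statement. We do not characterize tractability without
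them. Complete proofs are in the appendix.

\section{Preliminaries}

An \emph{instance} $I$ is a finite set of facts over a relational signature
with positive arities, and $\dom(I)$ is the set of its elements. Its
\emph{Gaifman graph} joins two elements when they occur in a common fact, and
$\tw(I)$ is the treewidth of this graph.

Conjunctive queries (CQs) and UCQs are Boolean, with no constants or equality
atoms. A CQ is \emph{self-join-free} if no relation occurs twice in it. A
\emph{match} of a CQ is a homomorphism from it to the instance. A
\emph{witness} of a UCQ $q$ in $I$ is an inclusion-minimal subset of $I$ that
satisfies~$q$. The query is always fixed, and all constants may depend on it.
We write $d$ for the maximal number of atoms of a disjunct times the maximal
arity, so a witness has at most $d$ facts and $d$ elements.

The \emph{provenance} $\Prov(q,I)$ is the Boolean function, with one variable
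per fact, that is true on the subsets of $I$ satisfying~$q$. A
\emph{provenance circuit} computes it with AND, OR, and NOT gates and one input
gate per fact. The treewidth of a circuit is that of its underlying graph, and
$\ctw(q,I)$ is the least treewidth of a provenance circuit.

A \emph{vtree} of $I$ is a full binary tree whose leaves are the facts of~$I$.
We identify a node with the set $X$ of facts below it. The \emph{boundary} of
$X\subseteq I$ is $\partial X=\dom(X)\cap\dom(I\setminus X)$. A
\emph{d-SDNNF}~\cite{PD10} is a circuit with negations on inputs only, in which
the inputs of each OR gate are mutually exclusive, and each AND gate has two
inputs that use facts from the two respective children of a node of a fixed
vtree. This class includes OBDDs and SDDs.

For a family $\calI$ of instances, the \emph{probability evaluation} problem
$\PQE(q,\calI)$ takes $I\in\calI$ and a rational probability in $[0,1]$ for each
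fact. It asks for the probability that $q$ holds when the facts are kept
independently.

\section{Provenance Circuits via Unfoldings}\label{sec:unf}

We present the unfoldings of~\cite{ABS16} as equivalence relations.

\begin{definition}
A \emph{cell} of $I$ is a pair of a fact and one of its positions, and its
\emph{value} is the element at this position. Let $\approx$ be an equivalence
relation on cells that only relates cells of equal value. The \emph{unfolding}
$I/{\approx}$ replaces the value of each cell by its class. It
\emph{respects}~$q$ if $\Prov(q,I/{\approx})=\Prov(q,I)$, under the natural
bijection between facts. The \emph{unfolding width} $\uw(q,I)$ is the least
treewidth of an unfolding that respects~$q$.
\end{definition}

An unfolding maps homomorphically to $I$. So it respects a UCQ $q$ exactly when
$M/{\approx}\models q$ for every witness~$M$.

\begin{example}
For $\exists xyz\,R(x,y)\wedge S(x,z)$, each cell in second position can receive
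a fresh element, so every instance unfolds to a forest. For $\exists
xy\,R(x)\wedge S(x,y)\wedge T(y)$, take a bipartite graph $S$ whose sides are
$R$ and~$T$. No element can be split, and the unfolding width is the treewidth
of the graph.
\end{example}

We will apply to unfoldings the following quantitative form, for UCQs, of the
construction of~\cite{ABS15}.

\begin{proposition}\label{prp:upper}
Fix a UCQ $q$. Given $I$ of treewidth $w$, one can compute in polynomial time a
monotone provenance circuit of treewidth $\mathrm{poly}(w)$ and size
$\mathrm{poly}(w)\cdot|I|$. The provenance has a d-SDNNF of size
$2^{\mathrm{poly}(w)}|I|$, and its probability can be computed in time
$2^{\mathrm{poly}(w)}$ times a polynomial in the input.
\end{proposition}

The proof creates one gate for each way in which a partial match can meet the
boundary of a vtree node.

\section{Completeness of Unfoldings}\label{sec:complete}

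With unions or self-joins, a witness may satisfy the query for several reasons,
which require different equalities between cells. There is then no finest
unfolding that respects the query. We resolve these choices by handling first
the witnesses with the most elements.

\begin{definition}\label{def:round}
A \emph{round} on $I$ starts with the identity relation $\approx$ on cells, and
scans the witnesses $M$ by nonincreasing $|\dom(M)|$. Whenever
$M/{\approx}\not\models q$, it \emph{activates} $M$: it merges the classes of
any two cells of $M$ that have the same value. The round returns the final
$I/{\approx}$. We call $I$ \emph{stable} if the round ends by relating all cells
of equal value. We let $I^*$ be the stable instance obtained from $I$ by
repeating rounds.
\end{definition}

Each round respects $q$, and each round but the last increases the number of
elements, which is at most the number of cells. So $I^*$ is an unfolding that
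respects $q$, and it is computed in polynomial time. In a stable instance, a
large boundary forces the provenance to solve set intersection:

\begin{lemma}\label{lem:key}
For every UCQ $q$ there is a constant $c$ with the following property. Let $I$ be
stable, let $k\geq1$, and let $X\subseteq I$ with $|\partial X|\geq ck^d$. Then
there are $X_1,\dots,X_k\subseteq X$ and $X'_1,\dots,X'_k\subseteq I\setminus X$
such that, for all $S,T\subseteq\{1,\dots,k\}$,
\[
\bigcup_{i\in S}X_i\cup\bigcup_{j\in T}X'_j\models q
\quad\text{iff}\quad S\cap T\neq\emptyset .
\]
\end{lemma}

The proof finds a sunflower of activated witnesses that cross the boundary, and
recombines their halves. If the recombinations satisfied $q$, they would be
witnesses with more elements. They would have been scanned earlier, and would
have made one of the activations unnecessary. The lemma applies to all cuts, in
particular to those of an unknown optimal circuit. This gives our first main
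result.

\begin{theorem}\label{thm:complete}
Fix a UCQ $q$. For every instance $I$,
\[
\uw(q,I)\;\leq\;\tw(I^*)\;=\;O\big((\ctw(q,I)+1)^d\big).
\]
Further, if $\Prov(q,I)$ has a d-SDNNF of size $s\geq2$, then
$\tw(I^*)=O(\log^d s)$.
\end{theorem}

With Proposition~\ref{prp:upper}, each of $\uw(q,I)$, $\tw(I^*)$, and
$\ctw(q,I)$ is therefore bounded by a polynomial in any other.

\section{Provenance without Treelike Unfoldings}\label{sec:graphs}

Theorem~\ref{thm:complete} concerns circuits. To obtain hardness for all
algorithms, we must find a hard problem inside the provenance.

\begin{definition}
For $b\geq1$, the \emph{$b$-clone} of $I$ is
\[
I^{[b]}=\{R((a_1,c_1),\dots,(a_r,c_r))\mid R(a_1,\dots,a_r)\in I,\
1\leq c_1,\dots,c_r\leq b\}.
\]
We write $\calI^{[b]}=\{I^{[b]}\mid I\in\calI\}$. A Boolean function
\emph{encodes} a graph $G$ if, after fixing some variables to $0$ or $1$, the
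remaining variables are the vertices of $G$ and the function is
$\bigvee_{uv\in E(G)}u\wedge v$.
\end{definition}

\begin{theorem}\label{thm:graphs}
For every self-join-free CQ $q$ there are constants $b$ and $c$ with the
following property. Let $G$ be a graph with $n$ vertices and maximum degree at
most three, and let $\uw(q,I)\geq cn^c$. Then $\Prov(q,I^{[b]})$ encodes a
subdivision of $G$ with at least three new vertices on each edge. The encoding
can be found from $G$ and $I$ in expected polynomial time.
\end{theorem}

The proof takes a grid minor in an unfolding, and links each row to each column
by a \emph{wire}, a shortest sequence of overlapping matches. Facts along the
wires remain uncertain, and the other facts of these matches are fixed to~$1$.
The difficulty is that the latter facts lie anywhere in the instance, and can
combine into unintended matches. We show that such matches are harmless if each
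match of a wire uses fresh copies of its elements whenever possible. We then
reduce the number of copies to a constant, and select wires that all behave in
the same way, so that they can be glued together.

\section{Applications}\label{sec:app}

\paragraph{Evaluation on arbitrary instances.}
Applying Proposition~\ref{prp:upper} to $I^*$ and using
Theorem~\ref{thm:complete}, we obtain:

\begin{corollary}\label{cor:algo}
Fix a UCQ $q$. Given only $I$, one can compute in polynomial time a monotone
provenance circuit of treewidth $\mathrm{poly}(k)$, where $k=\ctw(q,I)$. One
can compute the probability of $q$ in time $2^{\mathrm{poly}(\min(k,\log s))}$
times a polynomial in the input, where $s$ is the least size of a d-SDNNF for
$\Prov(q,I)$.
\end{corollary}

This algorithm runs in polynomial time on treelike instances, for
inversion-free UCQs~\cite{JS12}, and when the provenance is read-once. On every
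input, it is within a quasi-polynomial of any method that compiles the
provenance to an OBDD, an SDD, or a d-SDNNF.

\paragraph{A joint dichotomy.}
A family $\calI$ is \emph{constructibly unbounded} for $q$ if, given $k$ in
unary, one can compute in polynomial time some $I\in\calI$ with $\uw(q,I)\geq
k$. This adapts the treewidth-constructibility used in~\cite{ABS16}. Some such
condition is needed, because evaluation remains polynomial if the width grows
slowly enough.

\begin{theorem}\label{thm:dicho}
For every self-join-free CQ $q$ there is a constant $b_q$ such that, for every
family $\calI$:
\begin{enumerate}
\item if $\uw(q,\cdot)$ is bounded on $\calI$, then $\PQE(q,\calI^{[b]})$ is in
polynomial time for every fixed $b\geq1$;
\item if $\calI$ is constructibly unbounded for $q$, then
$\PQE(q,\calI^{[b_q]})$ is \#P-hard under zero-error randomized polynomial-time
Turing reductions.
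\end{enumerate}
\end{theorem}

Hardness is by reduction from counting independent sets, using
Theorem~\ref{thm:graphs} and weights that cancel the effect of subdivisions.
The family of all instances is closed under cloning, and for this family we
recover, with randomized reductions, the hardness of non-hierarchical
queries~\cite{DS07}. More generally, the theorem limits every tractability
criterion that survives cloning up to a change of constants, as bounds on
treewidth or degree do.

\paragraph{Clones are necessary.}
The second item fails for $b_q=1$, unless $\mathrm{\#P}$ can be computed in
expected polynomial time.

\begin{proposition}\label{prp:counter}
Let $q=\exists xyz\,R(x)\wedge S(x,y,z)\wedge T(y)\wedge U(z)$. There is a
family $\calI$ that is constructibly unbounded for $q$ and such that
$\PQE(q,\calI)$ is in polynomial time.
\end{proposition}

The instances consist of many parallel paths whose $j$-th edges share one
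$U$-fact. When this fact is absent it cuts all paths, and when it is present it
does not make them interact.

\section{Related Work}

\paragraph{Bounded treewidth.}
Treelike provenance on treelike instances is due to~\cite{ABS15}. Unfoldings
were introduced in~\cite{ABS16} to explain the tractability of inversion-free
UCQs. Hardness on all constructible families of unbounded treewidth was shown
in~\cite{ABS16,AM22}, in arity two and for particular queries.
Theorem~\ref{thm:dicho} applies to every self-join-free CQ in every arity, but
needs clones. Related lower bounds are known for graphical
models~\cite{CSH08}.

\paragraph{Probabilistic databases.}
The dichotomies of~\cite{DS07,DS12} quantify over all instances. Algorithms that
adapt to the instance are known for read-once provenance~\cite{SDG10,RPT11}.
Circuit treewidth was introduced by Jha and Suciu~\cite{JS12}. Bova and
Szeider~\cite{BS17} showed that it is computable, and that UCQs with inversions
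need large d-SDNNFs on some instances. Lower bounds that hold for each
individual function are given in~\cite{ACMS20} for monotone DNFs, and they
deteriorate with the number of occurrences of a variable.
Theorem~\ref{thm:complete} has no such dependence.

\paragraph{Techniques.}
The use of set intersection against structured circuits
follows~\cite{JS12,BS17,ACMS20}. Our reduction of the number of clones adapts
the homomorphism bounds of Ne\v{s}et\v{r}il and Ossona de Mendez~\cite{NO06},
with a centered coloring in the style of~\cite{PS21}. We also use polynomial
grid minors~\cite{CC16} and dependent random choice~\cite{FS11}. The instances
of Proposition~\ref{prp:counter} are modeled on graphs of Pohoata~\cite{Poh14},
also found by Davies.

\section{Conclusion}

For UCQs, the provenance is treelike exactly when the instance has a treelike
unfolding that respects the query, and such an unfolding can be found in
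polynomial time. For self-join-free CQs, the same condition determines the
complexity of probability evaluation, up to cloning and constructibility. Two
extensions remain open, and both need a different criterion. Without clones, it
must account for Proposition~\ref{prp:counter}. For general UCQs, it must
account for inclusion--exclusion, which makes some queries with inversions
tractable on all instances~\cite{DS12}.

\appendix

\section{Proofs for Section~\ref{sec:unf}}

We recall the standard correspondence between tree decompositions and vtrees.

\begin{lemma}\label{lem:vtree}
From a tree decomposition of $I$ of width $w$, one can compute a vtree whose
boundaries have size at most $w+1$. Conversely, if $I$ has a vtree whose
boundaries have size at most $n$, then $\tw(I)\leq 3n+d$.
\end{lemma}

\begin{proof}
Attach each fact as a leaf to a bag that contains it, make the tree binary by
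duplicating bags, delete the subtrees without facts, and suppress unary nodes.
The boundary of a node is contained in its bag. Conversely, give each leaf the
elements of its fact, and each internal node its own boundary and those of its
children. An element then occurs exactly on the smallest subtree that connects
the facts containing it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:upper}]
A tree decomposition of width $O(w\log(w+2))$ can be computed in polynomial
time~\cite{Amir10}. Turn it into a vtree by Lemma~\ref{lem:vtree}.

Let $Y$ be a set of atoms of a disjunct of $q$. Its \emph{frontier} is the set
of variables that it shares with the other atoms of the disjunct. For each node
$X$, each such $Y$, and each map $g$ from the frontier to $\partial X$, create a
gate $[X,Y,g]$. It is to be true when $g$ extends to a homomorphism from $Y$ to
the kept facts of $X$. There are $\mathrm{poly}(w)$ such gates per node.

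At a leaf, each gate is a constant or copies the input. At a node $X$ with
children $X_1,X_2$, it is the OR of the conjunctions
$[X_1,Y_1,g_1]\wedge[X_2,Y_2,g_2]$ such that $Y=Y_1\sqcup Y_2$ and $g,g_1,g_2$
agree on common variables. This is sound, as the variables common to $Y_1$ and
$Y_2$ are in both frontiers. It is complete, as a frontier variable of $Y_1$ is
mapped to an element of $X_1$ that also lies in $\dom(X_2)$ or in $\partial X$,
hence in $\partial X_1$; likewise for $Y_2$. The output is the OR of the root
gates for entire disjuncts. Putting the gates of each node in a bag with those
of its children gives the treewidth bound.

The \emph{state} of $X$ is the set of true gates $[X,Y,g]$. It takes
$2^{\mathrm{poly}(w)}$ values and is determined by the states of the children,
which are independent. So its distribution can be computed bottom-up. Creating
one OR gate per node and state, over the pairs of child states that produce it,
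gives the d-SDNNF.
\end{proof}

\section{Proofs for Section~\ref{sec:complete}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Consider the round on $I$. For each $a\in\partial X$, it eventually relates all
cells of value $a$. So some activated witness $M_a$ has $a$ in both $M_a\cap X$
and $M_a\setminus X$. Each set $\dom(M_a)$ arises from at most $d$ elements
$a$, so at least $|\partial X|/d^2$ of these sets are distinct and of a common
size.

The sunflower lemma~\cite{ER60} states that, among more than $e!(m-1)^e$
distinct sets of size $e$, there are $m$ whose pairwise intersections all equal
one set $K$. Apply it, discard the at most $d$ witnesses $M_a$ with $a\in K$,
and keep the most frequent isomorphism type of $(M_a\cap X,M_a\setminus X)$
over $K$. If $c$ is large enough, we obtain activated witnesses $M_1,\dots,M_m$,
where $m$ is at least $k$ and at least any prescribed constant. Writing
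$X_i=M_i\cap X$ and $X'_i=M_i\setminus X$, they satisfy:
\begin{itemize}
\item $\dom(M_i)\cap\dom(M_j)=K$ for $i\neq j$;
\item there are isomorphisms $M_1\to M_i$ that fix $K$ pointwise and send $X_1$
to $X_i$;
\item $X_i$ and $X'_i$ share an element outside $K$.
\end{itemize}
The instances $N_{ij}=X_i\cup X'_j$, for $i\neq j$, are all isomorphic, and
they have more elements than $M_1$.

We claim that they violate $q$. Suppose not. There is a homomorphism from
$N_{ij}$ onto $M_i$ that is bijective on facts, so the minimality of $M_i$ makes
$N_{ij}$ a witness. Let $\approx$ be the current relation just after all
witnesses with more elements than $M_1$ have been scanned. Then
$N_{ij}/{\approx}\models q$. For a cell $\alpha$ of $M_1$, write $\alpha_i$ for
its image in $M_i$. The cells of $N_{ij}$ thus correspond to those of $M_1$, and
$\approx$ induces an equivalence relation $E_{ij}$ on the latter. There are
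boundedly many such relations. By Ramsey's theorem, for $m$ above a constant,
there are $l<i<j$ with $E_{li}=E_{lj}=E_{ij}$.

Let $\alpha,\beta$ be related by this common relation. If both are cells of
$X_1$, then $\alpha_i\approx\beta_i$ by $E_{ij}$. If both are cells of $X'_1$,
the same holds by $E_{li}$. If $\alpha$ is in $X_1$ and $\beta$ in $X'_1$, then
\[
\alpha_i\approx\beta_j\approx\alpha_l\approx\beta_i .
\]
Hence $N_{ij}/{\approx}$ maps homomorphically to $M_i/{\approx}$, which
therefore satisfies $q$. This remains true as classes are merged, so $M_i$ is
not activated. This contradiction proves the claim.

Now, if $i\in S\cap T$, the union in the statement contains $M_i$. If $S\cap
T=\emptyset$, map $M_i$ to $M_1$ for $i\in S$, and $M_j$ to $M_2$ for $j\in T$.
These maps agree on $K$ and send the union into $N_{12}$, so the union
violates~$q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
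The first inequality holds because $I^*$ respects $q$. For the same reason, we
may assume $I=I^*$.

Take a provenance circuit with a tree decomposition of width $w$. Attach each
fact to a bag containing its input gate, and derive a vtree as in
Lemma~\ref{lem:vtree}. Consider a node $X$ with bag $B$. Let $P$ be the gates
outside $B$ that occur below this bag, and $P'$ the other gates outside $B$. No
wire joins $P$ and $P'$. The input gates of $X$ are in $P\cup B$, and the other
input gates are in $B\cup P'$.

The \emph{summary} of a valuation records, for each gate of $B$, its value, the
OR of its inputs in $P$, and the AND of its inputs in $P$. There are at most
$8^{w+1}$ summaries. Suppose that $\nu$ and $\nu'$ have the same summary, and
take the valuation equal to $\nu$ on $X$ and to $\nu'$ elsewhere. Its gate
values are those of $\nu$ on $P\cup B$ and those of $\nu'$ on $B\cup P'$, since
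these values satisfy the equation of each gate. So it is rejected if $\nu$ and
$\nu'$ both are.

Suppose $|\partial X|\geq ck^d$. In Lemma~\ref{lem:key}, consider the $2^k$
rejected valuations where $T$ is the complement of $S$. For any two of them, one
of the two ways to mix them is accepted. Their summaries are therefore
distinct, and $k\leq3(w+1)$. So all boundaries have size $O((w+1)^d)$, and we
conclude by Lemma~\ref{lem:vtree}.

For a d-SDNNF of size $s$, we use the following fact
(\cite{PD10}, see \cite[Theorem~1]{BS17}). For each node $X$ of its vtree, the
accepted valuations are a disjoint union of at most $s$ products of a set of
valuations of $X$ and a set of valuations of $I\setminus X$. The matrix of the
provenance across $X$ thus has rank at most $s$. The set disjointness matrix on
$k$ bits is a Kronecker power of an invertible matrix, so its complement has
rank at least $2^k-1$. Hence $|\partial X|\geq ck^d$ implies $k\leq\log_2(s+1)$,
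and we conclude as before.
\end{proof}

\section{Proofs for Section~\ref{sec:graphs}}

We prove Theorem~\ref{thm:graphs}. As $q$ is self-join-free, we identify its
atoms with their relations, and we write $h(R)$ for the image of the atom $R$
by a match $h$. The witnesses are exactly the images of matches, and a match is
determined by its image. So, if an unfolding $I'$ respects $q$, every match in
$I$ lifts to $I'$. A match in a clone is a match in the original together with
an index for each variable, whence
\begin{equation}\label{eq:clone}
\Prov(q,I'^{[b]})=\Prov(q,I^{[b]}).
\end{equation}

For each match, relate the cells of its image that correspond to a common
variable, and let $\approx$ be the equivalence relation generated. Then
$I/{\approx}$ respects $q$. By~\eqref{eq:clone} we may replace $I$ by it. Facts
in no match are now isolated, and we delete them. We may thus assume:
\begin{itemize}
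\item $\tw(I)\geq cn^c$, and each element is the value of a single variable;
\item any two facts containing an element $a$ are linked by a sequence of facts
containing $a$, in which consecutive facts belong to a common match.
\end{itemize}

\subsection{Wires}

A \emph{chain} from an atom $R$ to an atom $S$ consists of atoms
$R=S_0,\dots,S_k=S$ and variables $y_1,\dots,y_k$, where $y_t$ occurs in
$S_{t-1}$ and $S_t$. It is a \emph{$Y$-chain} if all $y_t$ are in $Y$, and it
\emph{avoids} $V$ if none is in $V$. If $R\neq S$, a shortest $Y$-chain is
\emph{tight}: $y_t$ occurs in $R$ only for $t=1$, and in $S$ only for $t=k$.
The \emph{$V$-components} are the classes of atoms linked by chains that
avoid~$V$.

Let $W$ be a connected set of elements in the Gaifman graph. The graph $N_W$ has
as vertices the facts containing an element of $W$. Two distinct facts are
adjacent if they are $h(R)$ and $h(S)$ for a match $h$ such that there is an
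$h^{-1}(W)$-chain from $R$ to $S$. By our assumption on $I$, the graph $N_W$ is
connected.

We say that $R$ is \emph{anchored in $V$ under $h$} if some $h^{-1}(W)$-chain,
possibly of length $0$, leads from $R$ to an atom containing a variable of
$V\cap h^{-1}(W)$.

\begin{lemma}\label{lem:splice}
Let $V$ be a set of variables of one atom, and let the matches $h,h'$ agree on
$V$. Let $R,S$ be in different $V$-components, and anchored in $V$ under $h$
and $h'$ respectively. Then $h(R)$ and $h'(S)$ are adjacent in $N_W$.
\end{lemma}

\begin{proof}
There is a match $h''$ that follows $h$ on the $V$-component of $R$ and $h'$ on
all other atoms. A shortest anchoring chain avoids $V$, so it stays in one
component. Hence both $R$ and $S$ are anchored in $V$ under $h''$. The two
chains are joined through the atom that contains $V$.
\end{proof}

A \emph{wire} is a shortest path $u_0,\dots,u_\ell$ between two distinct
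vertices of $N_W$, with matches $h_1,\dots,h_\ell$ witnessing its edges. Let
$R_j$ be the atom of $u_j$, and $V_j$ its set of variables. Then $R_{j-1}\neq
R_j$, and $h_j,h_{j+1}$ agree on $V_j$. Put $P_j=V_0\cap\dots\cap V_{j-1}$. The
wire is \emph{proper} if:
\begin{itemize}
\item[(P1)] for $2\leq j\leq\ell$, some chain from $R_{j-1}$ to $R_j$ avoids
$P_j$;
\item[(P2)] the reversed wire satisfies (P1);
\item[(P3)] $u_0$ and $u_\ell$ have no common element in $W$.
\end{itemize}

\begin{lemma}\label{lem:wire}
In every wire:
\begin{enumerate}
\item[(a)] For $0<j<\ell$, the atoms $R_{j-1}$ and $R_{j+1}$ are in the same
$V_j$-component $C_j$. Neither $V_{j-1}$ nor $V_{j+1}$ is contained in $V_j$.
\item[(b)] Condition (P1) can only fail at $j=2$.
\item[(c)] If (P1) fails and $h'$ is any match with $h'(R_0)=u_0$, then
$h'(R_1),u_2,\dots,u_\ell$ is the path of a wire that satisfies (P1).
\end{enumerate}
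\end{lemma}

\begin{proof}
(a) The two atoms are anchored in $V_j$ under $h_j$ and $h_{j+1}$. As $u_{j-1}$
and $u_{j+1}$ are not adjacent, Lemma~\ref{lem:splice} puts them in the same
component. If one of them had all its variables in $V_j$, this component would
be a singleton. We would get $R_{j-1}=R_{j+1}$ and then $u_{j-1}=u_{j+1}$.

(b) Suppose that $R_{j-1}$ and $R_j$ are in different $P_j$-components. The
$h_j^{-1}(W)$-chain between them then uses some $x\in P_j$, so both are anchored
in $P_j$ under $h_j$. The matches $h_1$ and $h_j$ agree on $P_j$, and $R_0$
contains $x$, so $R_0$ is anchored under $h_1$. Its component differs from that
of $R_{j-1}$ or from that of $R_j$. By Lemma~\ref{lem:splice}, $u_0$ is adjacent
to $u_{j-1}$ or to $u_j$, so $j\leq2$.

(c) Take $x\in P_2$ as in (b). The matches $h'$ and $h_2$ agree on $P_2$, and
$x$ occurs in $R_0$ and $R_1$. So $h'(R_1)$ is adjacent to $u_0$, and by
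Lemma~\ref{lem:splice} it is adjacent to $u_2$. It can thus replace $u_1$ in the
shortest path, whose suffix is again a shortest path. By (b), it remains to
find, if $\ell\geq3$, a chain from $R_2$ to $R_3$ that avoids $V_1\cap V_2$. As
$R_1$ and $R_2$ are in different $P_2$-components, we have $V_1\cap
V_2\subseteq P_2$, that is, $V_1\cap V_2=P_3$. The chain exists by (b) for the
original wire.
\end{proof}

\subsection{The free instance of a wire}

Fix a proper wire. Its \emph{free instance} $F$ has an element $(x,j)$ for each
variable $x$ and $1\leq j\leq\ell$, where $(x,j)$ and $(x,j+1)$ are identified
when $x\in V_j$. An element is thus a variable together with an interval of
indices. For each atom $R$ and index $j$, the instance $F$ has the fact $R^j$
obtained by replacing each $x$ by $(x,j)$. The map $\pi(x,j)=h_j(x)$ is a
homomorphism from $F$ to $I$.

The \emph{spine facts} are $\hat u_0=R_0^1$ and $\hat u_j=R_j^j$ for $j\geq 1$.
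We have $\pi(\hat u_j)=u_j$, and $\hat u_j=R_j^{j+1}$ for $j<\ell$. An element
is \emph{left} if it occurs in $\hat u_0$, \emph{right} if it occurs in $\hat
u_\ell$, and \emph{private} if $\pi$ sends it to $W$. So $(x,j)$ is left exactly
when $x\in P_j$. Every spine fact has a private element, and by (P3) no private
element is both left and right. We call \emph{marks} these four properties:
spine, left, right, and private.

\begin{lemma}\label{lem:spine}
For each $j$, the only spine facts of the form $R^j$ are $\hat u_{j-1}$ and
$\hat u_j$. The only spine fact whose elements are all left is $\hat u_0$, and
the only one whose elements are all right is $\hat u_\ell$.
\end{lemma}

\begin{proof}
If $\hat u_i=R^j$ with $i>j$, then $V_i\subseteq V_{i-1}$ and $i\geq2$,
contradicting Lemma~\ref{lem:wire}(a). The case $i<j-1$ is symmetric. If all
elements of $\hat u_i$ are left, with $i\geq1$, then $V_i\subseteq V_{i-1}$, so
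$i=1$. If $\ell\geq2$, then $P_2=V_1$ and no chain leaving $R_1$ avoids $P_2$,
contradicting (P1). If $\ell=1$, then $\hat u_1$ has a private element that is
both left and right. The claim on right elements is symmetric.
\end{proof}

\begin{lemma}\label{lem:free}
For every match $g$ in $F$, there are distinct atoms $R,S$ such that $g(R)$ and
$g(S)$ are spine facts and:
\begin{enumerate}
\item[(i)] there is a chain from $R$ to $S$, with variables $y_1,\dots,y_k$, in
which each $g(y_t)$ is private, is left only if $t=1$, and is right only if
$t=k$;
\item[(ii)] all elements of $g(R)$ are left, or some chain from $R$ to $S$ has no
variable mapped to a left element;
\item[(iii)] all elements of $g(S)$ are right, or some chain from $R$ to $S$ has
no variable mapped to a right element.
\end{enumerate}
\end{lemma}

\begin{proof}
For each atom $Q$, choose $\iota(Q)$ with $g(Q)=Q^{\iota(Q)}$. If
$\iota(Q)\leq i<\iota(Q')$, the common variables of $Q$ and $Q'$ are in $V_i$.
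So either $\iota\leq i$ on all of $C_i$, or $\iota>i$ on all of $C_i$. Let $j$
be the least $i\in\{1,\dots,\ell-1\}$ of the first kind, or $j=\ell$ if there is
none. We take $R=R_{j-1}$ and $S=R_j$.

Consider any tight chain $S_0,\dots,S_k$ from $R$ to $S$. We have $\iota\leq j$
on $S_0,\dots,S_{k-1}$: this is trivial if $j=\ell$, and otherwise these atoms
are in $C_j$. Likewise $\iota\geq j$ on $S_1,\dots,S_k$, which are in $C_{j-1}$
if $j>1$. As elements are intervals, we get
\begin{equation}\label{eq:tight}
g(y_t)=(y_t,j)\quad\text{for all variables $y_t$ of the chain.}
\end{equation}
Apply this to a tight $h_j^{-1}(W)$-chain. Since $(y,j)$ is left only if $y\in
V_{j-1}$, and right only if $y\in V_j$, we obtain (i). It follows that
$f=\pi(g(R))$ and $f'=\pi(g(S))$ are adjacent in $N_W$.

Let $i=\iota(R)\leq j$. If $i\geq j-1$, then $g(R)=\hat u_{j-1}$, and $f$ is at
distance $j-1$ from $u_0$. If $i\leq j-2$, then \eqref{eq:tight} gives $y_1\in
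V_i$ and $h_i(y_1)\in W$. So there is an $h_i^{-1}(W)$-chain from $R$ to $R_i$,
and on to $R_{i-1}$. Then $f=h_i(R)$ is equal or adjacent to $u_{i-1}$, and is
at distance at most $j-2$ from $u_0$. Symmetrically, $f'$ is at distance at most
$\ell-j$ from $u_\ell$, with strict inequality unless $g(S)=\hat u_j$. As $u_0$
and $u_\ell$ are at distance $\ell$, we must have $g(R)=\hat u_{j-1}$ and
$g(S)=\hat u_j$.

If $j=1$, the first alternative of (ii) holds. Otherwise, (P1) gives a tight
chain avoiding $P_j$, and \eqref{eq:tight} gives the second alternative. Item
(iii) is symmetric.
\end{proof}

\subsection{Bounding the number of labels}

Given a labeling $\tau$ of $\dom(F)$, a \emph{$\tau$-match} chooses an $R$-fact
of $F$ for each atom $R$, so that all elements standing for the same variable
have the same label.

\begin{lemma}\label{lem:labels}
One can compute in polynomial time a labeling $\tau$, with values in a finite set
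depending only on $q$, such that $\tau(z)$ determines the marks of $z$ and the
following holds. For every $\tau$-match, some match in $F$ gives the same marks
to each variable and to each atom.
\end{lemma}

\begin{proof}
Let $p$ be the number of variables. Join two elements when their intervals
meet, and order the elements by the start of their intervals. The earlier
neighbors of an element form a clique of size less than $p$. Greedily choose a
coloring $\gamma$, with boundedly many colors, in which each element differs
from all those that it reaches by a descending path of length at most $p$.

In a connected induced subgraph with at most $p$ colors, the earliest element
$v$ has a unique color. Indeed, on a shortest path from another element $z$ to
$v$, no inner vertex is later than both of its neighbors, as these would be
adjacent. So the path is descending. It has at most $p$ vertices, since
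otherwise its first $p+1$ vertices would have distinct colors. Hence
$\gamma(z)\neq\gamma(v)$.

For each map $\kappa$ from variables to colors, let $F_\kappa$ be the
subinstance induced by the elements $(x,j)$ of color $\kappa(x)$. Arrange these
elements in a forest, by making the earliest element of each connected
component a root, removing it, and recursing. Along a branch the colors are
distinct, hence so are the variables, and the depth is at most $p$. The
elements of any fact of $F_\kappa$ lie on one branch.

Define the \emph{type} of a node $z$ bottom-up. It consists of the variable and
marks of $z$, the relations and marks of the facts of $F_\kappa$ whose deepest
element is $z$, and the set of types of the children of $z$. There are
boundedly many types. Define $\rho_\kappa$ top-down: it sends a root to the
first root of the same type, and a child of $z$ to the first child of
$\rho_\kappa(z)$ of the same type. Then $\rho_\kappa$ is an endomorphism of
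$F_\kappa$ that keeps all marks unchanged. Moreover, $\rho_\kappa(z)$ depends
only on the sequence of types from the root to $z$.

Let $\tau(z)$ consist of $\gamma(z)$ and of this sequence for each $\kappa$ whose
forest contains $z$. A $\tau$-match determines a map $\kappa$ such that all its
facts are in $F_\kappa$. Applying $\rho_\kappa$ to them gives the required
match.
\end{proof}

The conclusion of Lemma~\ref{lem:free} mentions only marks, so it holds for all
$\tau$-matches. The \emph{profile} of a wire consists of the set of images under
$\tau$ of the facts of $F$, each with its mark, together with the images of
$\hat u_0$ and $\hat u_\ell$. There are boundedly many profiles.

\subsection{Choosing the wires}

By~\cite{CC16}, there are $\varepsilon>0$ and a randomized polynomial-time
algorithm that finds, with high probability, a grid minor of side
$\Omega(w^\varepsilon)$ in any graph of treewidth $w$. The output can be
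verified, so we can repeat until success. For $c$ large enough, we thus find in
the Gaifman graph a grid minor of side $N\geq Cn^2$, where $C$ is any prescribed
constant. Its rows give disjoint connected sets $A_1,\dots,A_N$, its columns
give disjoint connected sets $B_1,\dots,B_N$, and each
$W_{\alpha\beta}=A_\alpha\cup B_\beta$ is connected.

Choose a fact $f_\alpha$ meeting each $A_\alpha$, and a fact $f'_\beta$ meeting
each $B_\beta$. Call $(\alpha,\beta)$ \emph{clean} if $f_\alpha$ has no element
in $B_\beta$ and $f'_\beta$ has no element in $A_\alpha$. For any choice of
facts, at most $2dN$ pairs are not clean. For each clean pair, compute a wire
from $f_\alpha$ to $f'_\beta$ in $N_{W_{\alpha\beta}}$.

Keep a constant fraction of these wires, either all of length $1$ or all with
the same first three atoms. By Lemma~\ref{lem:wire}(b), they all satisfy (P1) or
they all violate it. In the second case, apply Lemma~\ref{lem:wire}(c), using
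one match $h'$ for each $\alpha$. The wires of row $\alpha$ still start at a
common fact, which becomes the new $f_\alpha$. Proceed in the same way at the
other end to obtain (P2). This preserves the first fact, and it preserves (P1),
because it only truncates the sequence of atoms. Discard the pairs that are no
longer clean. The remaining wires satisfy (P3), so they are proper. Keep those
of the most frequent profile. We are left with a bipartite graph on rows and
columns that has at least $\delta N^2$ edges, for a constant $0<\delta\leq1$
independent of~$C$.

Let $G'$ be $G$ with each edge subdivided once, and let $H$ be $G'$ with each
edge subdivided once. Let $s=O(n)$ bound the numbers of vertices and edges of
$G'$. We find $H$ in our bipartite graph by dependent random choice. Call two
rows \emph{bad} if they have fewer than $s$ common neighbors. Let $U_\beta$ be
the neighborhood of column $\beta$, and $m_\beta$ the number of bad pairs in it.
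Then $\sum_\beta|U_\beta|\geq\delta N^2$ and $\sum_\beta m_\beta\leq sN^2/2$, so
some $\beta$ satisfies
\[
|U_\beta|-(\delta/s)\,m_\beta\geq\delta N/2 .
\]
The graph of bad pairs on $U_\beta$ has average degree at most $2s/\delta$. The
minimum-degree greedy algorithm finds in it an independent set of size at least
$\delta^2N/(6s)$, which is at least $s$ if $C$ is large. Map the vertices of
$G'$ to distinct rows of this set, and its edges to distinct common neighbors
of their ends. From now on we keep only the wires of this copy of~$H$.

\subsection{Gluing the wires}

As $H$ has maximum degree at most three, it has a vertex coloring $\chi$ with
seven colors in which the neighbors of each vertex have distinct colors. For an
edge $e=(\alpha,\beta)$ of $H$, let $F_e$ be the free instance of its wire. Map
each of its elements $z$ to $\varphi_e(z)=(\pi(z),\lambda_e(z))$, where
$\lambda_e(z)$ records:
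\begin{itemize}
\item the label $\tau(z)$, and whether $\pi(z)\in A_\alpha$;
\item the color $\chi(\alpha)$ if $z$ is not right, and the color $\chi(\beta)$
if $z$ is not left.
\end{itemize}
Let $b$ be the number of possible values of $\lambda_e(z)$, which depends only
on $q$. Then $J=\bigcup_e\varphi_e(F_e)$ is a subinstance of $I^{[b]}$. The
fact $\varphi_e(\hat u_0)$ depends only on $\alpha$, since all wires have the
same profile. Likewise, the image of the last spine fact depends only on
$\beta$; here we also use that $f'_\beta$ does not meet $A_\alpha$.

Suppose that $\varphi_e(z)=\varphi_{e'}(z')$, with $e=(\alpha,\beta)$ and
$e'=(\alpha',\beta')$. Then $z$ and $z'$ have the same marks, and:
\begin{itemize}
\item[(G1)] If $z$ is not left, then $\chi(\beta)=\chi(\beta')$. If $z$ is not
right, then $\chi(\alpha)=\chi(\alpha')$.
\item[(G2)] If $z$ is private and left, then $\alpha=\alpha'$. If it is private
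and right, then $\beta=\beta'$. If it is private and neither left nor right,
then $e=e'$.
\end{itemize}
To see (G2), note that $\pi(z)$ lies in $A_\alpha\cap A_{\alpha'}$ or in
$B_\beta\cap B_{\beta'}$, according to the recorded bit. As the pair is clean,
private left elements are in the first case and private right elements in the
second. For the last claim, combine this with (G1) and the choice of $\chi$.

\begin{lemma}\label{lem:glue}
Let $g$ be a match in $J$. For each atom $Q$, choose any edge $e(Q)$ and any
preimage of $g(Q)$ in $F_{e(Q)}$. Then at least two of the chosen preimages are
spine facts. Moreover, $g$ uses the images of two consecutive spine facts of
one wire.
\end{lemma}

\begin{proof}
All wires have the same profile, so the chosen preimages have the same marks as
a $\tau$-match of a single wire. We thus obtain atoms $R,S$ whose chosen
preimages are spine facts and which satisfy (i)--(iii) of
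Lemma~\ref{lem:free}. Write $e(R)=(\alpha,\beta)$ and $e(S)=(\alpha',\beta')$,
and let $e=(\alpha,\beta')$.

We first show that $e$ is an edge of $H$, and that the elements $g(y_t)$ of the
chain in (i) all project into $W_{\alpha\beta'}$. Suppose $k\geq2$. By (G2),
the atoms $S_1,\dots,S_{k-1}$ have the same edge. As $g(y_1)$ is not right, this
edge has row $\alpha$, and as $g(y_k)$ is not left, it has column $\beta'$. So
it is $e$, and each $y_t$ occurs in one of these atoms. If $k=1$, then (G2)
gives $\alpha=\alpha'$ or $\beta=\beta'$. So $e$ is $e(S)$ or $e(R)$, and $y_1$
occurs in both atoms.

Next, $g(R)$ is the image of a spine fact of $F_e$. Indeed, under the first
alternative of (ii), its preimage is $\hat u_0$ by Lemma~\ref{lem:spine}, and
its image is shared by all wires of row $\alpha$. Under the second, (G1) along
the chain gives $\chi(\beta)=\chi(\beta')$. Both columns are neighbors of
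$\alpha$, so $e(R)=e$. By (iii), the same holds for $g(S)$.

Finally, $g$ projects to a match in $I$, which shows that the projections of
$g(R)$ and $g(S)$ are adjacent in $N_{W_{\alpha\beta'}}$. They lie on a shortest
path, so they are consecutive on it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
Fix the facts outside $J$ to $0$, and the images of non-spine facts to $1$.

For each edge $e$ and index $j$, the facts $\varphi_e(R^j)$ form a match. By
Lemma~\ref{lem:spine}, exactly two of the facts $R^j$ are spine facts, namely
$\hat u_{j-1}$ and $\hat u_j$. If the image of one of them also had a non-spine
preimage, choosing that preimage would contradict the first claim of
Lemma~\ref{lem:glue}. So the remaining variables are exactly the images of spine
facts, and each term $\varphi_e(\hat u_{j-1})\wedge\varphi_e(\hat u_j)$ implies
$q$. By the second claim of Lemma~\ref{lem:glue}, the restricted provenance is
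the disjunction of these terms.

It remains to identify the graph. The spine facts of one wire have distinct
images. Suppose that spine facts of distinct wires $(\alpha,\beta)$ and
$(\alpha',\beta')$ have the same image. They contain a private element, so by
(G2) we may assume, up to symmetry, that $\alpha=\alpha'$. Then
$\chi(\beta)\neq\chi(\beta')$, so by (G1) all their elements are left. By
Lemma~\ref{lem:spine}, both are the first fact of their wire. The graph is thus
a subdivision of $H$, as required. All steps after finding the grid minor take
deterministic polynomial time.
\end{proof}

\section{Proofs for Section~\ref{sec:app}}

\begin{proof}[Proof of Theorem~\ref{thm:dicho}]
If $I'$ is an unfolding of $I$ that respects $q$, then by~\eqref{eq:clone} the
instance $I'^{[b]}$ is an unfolding of $I^{[b]}$ that respects $q$. Its
treewidth is less than $b(\tw(I')+1)$. The first item follows from
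Proposition~\ref{prp:upper} and Corollary~\ref{cor:algo}.

For the second item, let $b_q$ be the constant of Theorem~\ref{thm:graphs}.
Counting the independent sets of a graph $G$ of maximum degree three is
\#P-hard~\cite{Gre00}. Given $G$, construct $I\in\calI$ with $\uw(q,I)\geq
cn^c$, and encode a subdivision $\tilde G$ of $G$. For rational vertex weights
$\lambda$, let $Z(\lambda)$ be the sum of $\prod_{v\in S}\lambda_v$ over the
independent sets $S$ of $\tilde G$.

If all weights are positive, give each vertex $v$ the probability
$\lambda_v/(1+\lambda_v)$, and give the fixed facts probability $0$ or $1$. Then
$Z(\lambda)=\Pr[\neg q]\cdot\prod_v(1+\lambda_v)$. For arbitrary weights, adding
$t$ to each of them turns $Z$ into a polynomial in $t$ of degree at most
$|V(\tilde G)|$. We evaluate it at enough large values of $t$ and interpolate at
$t=0$. So the oracle lets us compute $Z(\lambda)$ for all rational $\lambda$.

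Consider an edge of $G$, with new vertices $v_1,\dots,v_\ell$, where
$\ell\geq3$. For states $\sigma,\sigma'\in\{0,1\}$ of its ends, the new vertices
contribute the entry $K_{\sigma\sigma'}$ of
\[
K=T\prod_{i=1}^{\ell}\big(\mathrm{diag}(1,\lambda_{v_i})\,T\big),
\qquad T=\begin{pmatrix}1&1\\1&0\end{pmatrix}.
\]
Write $Z_{i,j}$ for the weighted sum of the independent sets of the path
$v_i,\dots,v_j$, which is $1$ if $i>j$. Give weight $1$ to $v_3,\dots,v_\ell$.
Set $\lambda_{v_2}=-Z_{3,\ell-1}/Z_{4,\ell-1}$, so that $K_{11}=Z_{2,\ell-1}=0$.
As $Z_{3,\ell}>0$, we can choose $\lambda_{v_1}\in\{1,2\}$ such that
$K_{00}=Z_{2,\ell}+\lambda_{v_1}Z_{3,\ell}\neq0$. All these weights are nonzero,
so $K$ is invertible, and $K_{01},K_{10}\neq0$. Hence
\[
K_{\sigma\sigma'}=K_{00}\,(K_{10}/K_{00})^{\sigma}\,(K_{01}/K_{00})^{\sigma'}\,
T_{\sigma\sigma'}.
\]
Give each vertex of $G$ the inverse of the product of the ratios that its
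incident edges contribute to it. Then $Z(\lambda)$ is the number of independent
sets of $G$ times the product of the known nonzero numbers $K_{00}$. All weights
have polynomial bit length.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:counter}]
The instance $I_n$ has elements $a_{i,j}$ for $1\leq i\leq n$ and $0\leq j\leq
n$, and $c_j$ for $1\leq j\leq n$. It has the facts $R(a_{i,j})$ for even $j$,
$T(a_{i,j})$ for odd $j$, and $U(c_j)$. For $j\geq1$, it also has the fact
$S(a_{i,j-1},a_{i,j},c_j)$ if $j$ is odd, and $S(a_{i,j},a_{i,j-1},c_j)$ if $j$
is even.

Each element has one unary fact, and each $S$-fact forms a witness with the
unary facts of its elements. So no element can be split, and
$\uw(q,I_n)=\tw(I_n)$. Contracting each path $a_{i,0},\dots,a_{i,n}$ gives
$K_{n,n}$, so this width is at least $n$.

For $0\leq k<l\leq n+1$, let $E(k,l)$ be the event that, for all $k<j<l$, the
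fact $U(c_j)$ is kept and no match maps $z$ to $c_j$. Once these $U$-facts are
kept, the $n$ paths are independent, so $\Pr[E(k,l)]$ is computed in polynomial
time by scanning each path. Partition the subinstances that violate $q$
according to the indices $k_1<\dots<k_r$ of their absent $U$-facts, and let
$k_0=0$ and $k_{r+1}=n+1$. The events $E(k_t,k_{t+1})$ depend on disjoint sets
of facts, none of which contains a fact $U(c_{k_t})$. Hence
\[
\Pr[\neg q]=\sum_{r\geq0}\ \sum_{k_1<\dots<k_r}\
\prod_{t=1}^{r}\Pr[U(c_{k_t})\text{ is absent}]\
\prod_{t=0}^{r}\Pr[E(k_t,k_{t+1})].
\]
This is a weighted sum over the paths from $0$ to $n+1$ in an acyclic graph with
$n+2$ vertices, which is computed in polynomial time.
\end{proof}

\end{document}
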